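# Bell and Network Tsirelson Inequalities Characterize Classical and Quantum Subtheories, Given Teleportation and Local Tomography

Claude

*Autonomous unpublished manuscript*

Causal compatibility inequalities test whether one observed distribution has a classical or a quantum explanation. We ask what they imply about an entire physical theory. If a theory never violates such an inequality, each of its experiments has some explanation, but the explanations of different experiments may be unrelated and of unbounded size.

We show that they can be replaced by a single explanation of minimal size, for every finite-dimensional, locally tomographic theory in which each system can be teleported exactly with nonzero probability. Such a theory obeys the quantum constraints of all networks if and only if it is a subtheory of quantum theory. That is, each of its state spaces spans the self-adjoint part of a complex C\*-algebra, and each of its operations is completely positive. It obeys all two-party Bell inequalities if and only if these algebras can be taken commutative. For these theories, Bell locality, generalized noncontextuality and the possibility of adding a broadcasting device are therefore equivalent. General causal structures are needed in the quantum case: we exhibit a theory in the same class that is not a quantum subtheory, although all of its Bell correlations are quantum.

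## I. INTRODUCTION

A **causal compatibility inequality** is a condition satisfied by every distribution that a given causal structure can generate. For a single common cause, the classical conditions are Bell inequalities [1] and the quantum ones are Tsirelson inequalities [2]. A theory that violates one of them cannot be classical, or cannot be quantum. The converse question is whether a theory that never violates one, in any causal structure, must be classical or quantum.

Wolfe, Spekkens and Fritz [3] introduced inflation to derive such inequalities for general causal structures. They traced classical inequalities to the possibility of broadcasting a hidden variable, and they proposed generalized Tsirelson inequalities as a way of delimiting quantum theory. Inflation was later proved complete for classical compatibility [4] and extended to quantum sources [5]. These results concern one distribution at a time. They do not relate the hidden variables or Hilbert spaces of an explanation to the systems of the theory that produced the distribution.

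For whole theories, a standard notion of classicality is generalized noncontextuality [6, 7]. It implies Bell locality, and certain contextuality scenarios correspond to Bell scenarios [8], but it is in general the stronger condition. Likewise, the generalized no-broadcasting theorem [9] shows that broadcasting forces classicality, but it does not produce a Bell violation when broadcasting fails.

On the quantum side, Weilenmann and Colbeck [10] asked whether correlations can identify quantum theory. Stability under entanglement swapping is not enough [11, 12]. Dmello, Xu, Renou and Gross [13] recently characterized quantum theory by requiring particular correlations to be attained and to survive iterated teleportation. Ref. [14] gives a network test which, under further assumptions, certifies that a theory *contains* a full quantum subtheory. Both results start from quantum correlations that the theory is assumed to attain.

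Here we prescribe no quantum correlation and assume only that the quantum bounds are never exceeded. For finite-dimensional, locally tomographic theories with exact probabilistic teleportation, this forces the entire theory to be *contained in* quantum theory (Theorem 2). Two-party Bell inequalities similarly force it to be contained in classical probability theory (Theorem 1). No symmetry, purity or reversibility is assumed. To our knowledge, neither converse was known.

The proof has three steps. Teleportation turns every circuit, even one with directed cycles, into a network experiment. Letting the settings choose the wiring then forces an explanation to treat all copies of a device alike. Finally, a ring of teleportation stations measures the dimension of the theory's state space, and this cuts the explanation down to a C\*-algebra of exactly that dimension.

Several ingredients are borrowed: the removal of shared randomness by a second-moment argument [4], the conditioning method of information-theoretic de Finetti theorems [15], the Efron–Stein decomposition [16], the recovery of spectra from cycle densities [17], and the Choi–Effros theorem [18]. Rings whose length is unknown to the parties were used in [19] to separate fermions from qubits.

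## II. THEORIES AND CAUSAL COMPATIBILITY

We use the usual framework of finite-dimensional, locally tomographic probabilistic theories [20]. There is a set of **system types**. Each type $X$ has a nonzero finite-dimensional real vector space $V_X$ and a discarding functional $u_X$. A list of types has the tensor product of these spaces and functionals. This rule is **local tomography**.

A **device** has a list of input types and a list of output types. It is a finite family of linear maps $f_o$ between the corresponding spaces, called its **events**, with

$$\sum_o u\circ f_o=u. \tag{1}$$

An event without inputs is a **state**, and an event without outputs is an **effect**. A **theory** is a set of devices with the following properties.

- It contains the identity and discarding devices and is closed under acyclic wiring.
- Every closed circuit of events evaluates to a nonnegative number.
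- The states of $X$ span $V_X$, and the effects of $X$ span $V_X^*$.

A theory **has teleportation** if for every type $X$ there are a type $\bar X$, a deterministically preparable state $\omega_X$ of $\bar XX$, an effect $e_X$ on $X\bar X$ and a number $c_X>0$ such that

$$(e_X\otimes \mathrm{id}_X)\circ(\mathrm{id}_X\otimes\omega_X)=c_X\,\mathrm{id}_X. \tag{2}$$

This is conclusive teleportation [21], and $c_X$ may be arbitrarily small. It holds in classical, quantum and stabilizer theory, and it follows from the purification postulate [22]. We regard $\omega_X$ as directed from its $\bar X$ end to its $X$ end.

In a **network experiment**, independent sources distribute systems to parties. Each party receives a setting, applies a device chosen by that setting, and reports a function of the outcome. A **Bell experiment** is a network experiment with one source.

The resulting conditional distribution is **quantum compatible** if it is a limit of convex mixtures of distributions obtained in the same network from finite-dimensional quantum sources and measurements. We thus grant the quantum explanation shared classical randomness. The compatible set is closed and convex, so it is cut out by linear inequalities, which we call **network Tsirelson inequalities**.

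A **quantum representation** of a theory assigns to each type a finite-dimensional complex C\*-algebra $A_X=\bigoplus_k M_{d_k}(\mathbb C)$ and a linear isomorphism

$$R_X:V_X\longrightarrow (A_X)_{\mathrm{sa}} \tag{3}$$

onto its self-adjoint part. We require that $u_X$ becomes the trace and that, under tensor products of the $R_X$, every event becomes completely positive (CP). By Eq. (1), every device then becomes a quantum instrument. This is what we mean by a subtheory of quantum theory; in particular, superselection sectors are allowed.

The representation is **classical** if all $A_X$ are commutative. A classical representation is a nonnegative, diagram-preserving quasiprobability representation, which is the form that a noncontextual ontological model takes in this framework [7].

**Theorem 1.** *For a finite-dimensional, locally tomographic theory with teleportation, the following are equivalent.*

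*(a) No two-party Bell experiment violates a Bell inequality.*

*(b) The theory has a classical representation.*

*(c) Broadcasting can be added consistently: there are linear maps $\delta_X:V_X\to V_X\otimes V_X$ with $(u_X\otimes\mathrm{id})\delta_X=(\mathrm{id}\otimes u_X)\delta_X=\mathrm{id}$ such that every closed circuit built from events and the $\delta_X$ is nonnegative.*

**Theorem 2.** *For a finite-dimensional, locally tomographic theory with teleportation, the following are equivalent.*

*(a) No network experiment in which each source is shared by two parties violates a network Tsirelson inequality.*

*(b) The theory has a quantum representation.*

In either theorem, (b) supplies an explanation of every circuit with that circuit's own causal structure. Condition (a) therefore implies the classical, respectively quantum, compatibility inequalities of all causal structures.

## III. TELEPORTATION: A TOOL FOR TESTING CIRCUITS

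Fix a theory with teleportation. Until the end of Section VI, $\mathcal F$ is a finite set of events containing $\mathrm{id}_X$ for every type that occurs in it. The inputs and outputs of an event are its **slots**.

A **diagram** $\Gamma$ consists of finitely many vertices $v$, labelled by events $f(v)\in\mathcal F$, and of edges joining output slots to input slots of the same type. Each slot is used at most once. Directed cycles and unused slots are allowed.

The value $W(\Gamma)$ is the contraction of the events along the edges. In this contraction an unused output is discarded, and an unused input receives the state $(u\otimes\mathrm{id})\omega_X$. Inserting an identity vertex does not change $W$. For a closed acyclic diagram, $W$ is the probability of the circuit.

The **station** for $f$ is the following measurement. It receives the $X$ end of a copy of $\omega_X$ for each input slot of type $X$, and the $\bar Y$ end of a copy of $\omega_Y$ for each output slot of type $Y$. It applies the device containing $f$. It then tests each output, together with the corresponding $\bar Y$ end, for $e_Y$. It **succeeds** if $f$ and all the $e_Y$ occur.

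Place a station at every vertex of $\Gamma$ and a copy of $\omega$ on every edge and every unused slot, discarding the free ends. This is a legitimate experiment even when $\Gamma$ has cycles. Let $Z(\Gamma)$ be the probability that all stations succeed. Applying Eq. (2) at each output slot gives:

**Lemma 1.** $Z(\Gamma)=W(\Gamma)\prod c_X$, *where the product has one factor for every output slot of* $\Gamma$.

**Example 1: Rings and chains.** For a ring of $k$ vertices labelled $\mathrm{id}_X$, and for an open chain of $k$ such vertices,

$$W(\text{ring})=\operatorname{Tr}\mathrm{id}_{V_X}=\dim V_X,\qquad W(\text{chain})=1. \tag{4}$$

Thus the dimension of the state space can be read off from observed probabilities.

### Uniform models

A **reference algebra** $K$ is either $M_n(\mathbb C)$ or its diagonal subalgebra, equipped with a diagonal density matrix $\sigma>0$. Put $|\psi\rangle=\sum_i\sqrt{\sigma_i}\,|ii\rangle$ and

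$$(x,y)=\langle\psi|x\otimes y|\psi\rangle=\sum_{i,j}\sqrt{\sigma_i\sigma_j}\,x_{ij}y_{ij},\qquad \|x\|_2^2=(\bar x,x),\qquad \varphi(x)=(1,x). \tag{5}$$

Here $\bar x$ is the entrywise conjugate, and $\|x\|$ will denote the operator norm. We have $\|x\|_2\le\|x\|$, because $\sqrt{\sigma_i\sigma_j}\le(\sigma_i+\sigma_j)/2$. The map $x\mapsto\varphi(x)1$ is the orthogonal projection onto $\mathbb C1$. Tensor products carry the product density matrix.

Suppose that a loopless multigraph has a state of the form $\psi$ on each edge, and an operator $B_v$ on the systems meeting each vertex $v$. Then

$$\Big|\Big\langle\bigotimes_v B_v\Big\rangle\Big|\le\prod_v\|B_v\|_2. \tag{6}$$

To see this, merge the vertices one at a time. Each merger is a matrix product, and the Hilbert–Schmidt norm is submultiplicative. Inserting a linear map on an edge multiplies the bound by at most its norm with respect to $\|\cdot\|_2$.

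A positive operator $E\in K^{\otimes p}\otimes K^{\otimes q}$ defines a map $[E]:K^{\otimes p}\to K^{\otimes q}$ by pairing the argument with the first $p$ factors through Eq. (5). This map is CP, being a compression of $x\mapsto x\otimes E$. Its Hilbert–Schmidt norm with respect to $\|\cdot\|_2$ is $\|E\|_2$. Moreover,

$$\|[E]x\|\le\|E\|\,\|x\|_2,\qquad\qquad [E]x\le\|E\|\,\varphi(x)1\quad\text{for }x\ge0. \tag{7}$$

The first bound is Cauchy–Schwarz, applied to a matrix element of $[E]x$ between unit vectors. The second follows from $E\le\|E\|1$.

Given one such operator $E_f$ for each $f\in\mathcal F$, we evaluate a diagram by placing $E_{f(v)}$ at each vertex and $\psi$ on each edge and unused slot. Equivalently, we contract the maps $[E_{f(v)}]$, feeding $1$ to unused inputs and applying $\varphi$ to unused outputs.

A **uniform model** of $\mathcal F$ is a sequence of reference algebras $K_N$ and positive operators $E_{f,N}$, bounded in norm independently of $N$, whose diagram values satisfy

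$$W_N(\Gamma)\longrightarrow W(\Gamma)\quad\text{for every diagram }\Gamma. \tag{8}$$

It is **commutative** if the $K_N$ are. Their dimensions are unrestricted.

**Lemma 2.** *Suppose that for each $N$ we have a random choice of $K_N$ and of operators $0\le E_{f,N}\le1$, and that for some constants $\gamma_f>0$,*

$$\mathbb E\,W_N(\Gamma)\longrightarrow W(\Gamma)\prod_v\gamma_{f(v)}\quad\text{for every }\Gamma.$$

*Then $\mathcal F$ has a uniform model, which is commutative if all the $K_N$ are.*

*Proof.* Divide $E_{f,N}$ by $\gamma_f$. Values multiply over disjoint unions, so the hypothesis for $\Gamma$ and $\Gamma\sqcup\Gamma$ gives $\mathbb E\,(W_N(\Gamma)-W(\Gamma))^2\to0$. Enumerate the diagrams as $\Gamma_1,\Gamma_2,\dots$. The mean of

$$\sum_i2^{-i}\min\{1,|W_N(\Gamma_i)-W(\Gamma_i)|\}$$

tends to zero. For each $N$, choose a realization for which this sum is at most its mean. □

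## IV. BELL EXPERIMENTS AS INFLATIONS

An inflation has many copies of each source, and copies of each measurement for different choices of source copies. Measurements that use the same copy cannot in general be performed together. They can, however, be alternative settings of a Bell experiment, and a local model must then assign responses to all of them.

Define a two-party Bell experiment $\mathsf B_N$ as follows. For each type $X$ occurring in $\mathcal F$, the source emits $N$ copies of $\omega_X$ directed from Alice to Bob and $N$ directed from Bob to Alice. Each batch is numbered by $[N]=\{1,\dots,N\}$.

A **call** is an event together with an index in $[N]$ for each of its slots. It specifies a station and the systems on which to run it. Alice's calls use any event of $\mathcal F$, while Bob's use only identities. A setting is a list of $n=\lfloor N^{1/3}\rfloor$ calls. If the list names no system twice, the party runs the $n$ stations and reports their success bits. Otherwise it reports zeros.

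In a local model, the response to one call could depend on the entire list. The next lemma removes this dependence. It is proved in Appendix A.

**Lemma 3.** *Let $(q_i,o_i)_{i\le n}$ be an exchangeable sequence of finitely valued pairs, with the $q_i$ independent and $o_i\in\{0,1\}$. There is a random $[0,1]$-valued function $F$ such that, for all $k\le n^{1/5}$,*

$$\mathbb E_{q_1,\dots,q_k}\Big|\Pr[o_1=\dots=o_k=1\mid q_1,\dots,q_k]-\mathbb E_F\prod_{i\le k}F(q_i)\Big|\le\varepsilon_n. \tag{9}$$

*Here $\varepsilon_n$ depends only on $n$ and tends to zero.*

**Lemma 4.** *If every $\mathsf B_N$ is Bell local, then $\mathcal F$ has a commutative uniform model.*

*Proof.* Write the statistics of $\mathsf B_N$ as a mixture of deterministic local strategies $\lambda$. Let each party privately shuffle its list, apply its strategy, and undo the shuffle on the answers. This preserves the statistics.

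Fix $\lambda$ and give Alice independent random calls, with uniform event and uniform indices. Her calls and answers satisfy the hypothesis of Lemma 3, which yields a random function $F$. The same construction for Bob yields $F'$. We draw $F$ and $F'$ independently given $\lambda$.

Given $\Gamma$, form $\Gamma^\bullet$ by inserting an identity vertex after every output slot. Assign the old vertices to Alice and the new ones to Bob. Give every edge and unused slot of $\Gamma^\bullet$ an independent uniform index. This defines calls $q_1,\dots,q_k$ for Alice and $q'_1,\dots,q'_l$ for Bob. Every edge joins Alice to Bob, so the indices appearing in either party's calls are independent and uniform.

Complete both lists to length $n$ with independent random calls. With probability $1-O(n^2/N)$, all the independently drawn indices are distinct. In that case Eq. (1) shows that the $k+l$ distinguished calls all succeed with probability $Z(\Gamma^\bullet)$.

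In the local model, given $\lambda$ and the distinguished calls, this probability is a product of two conditional probabilities of the kind in Eq. (9). Both lie in $[0,1]$, so we may apply Eq. (9) to them one after the other. Fixing the events of the distinguished calls multiplies the errors only by constants depending on $\Gamma$ and $\mathcal F$. Hence

$$\mathbb E_{\lambda,F,F'}\ \mathbb E_{\text{indices}}\prod_iF(q_i)\prod_jF'(q'_j)\longrightarrow Z(\Gamma^\bullet). \tag{10}$$

Let $K_N=\mathbb C^N$ with the uniform density. For an event $f$ with output types $Y_1,\dots,Y_q$, define

$$E_{f,N}(\mathbf i;\mathbf j)=\mathbb E_{\mathbf h\in[N]^q}\ F(f,\mathbf i,\mathbf h)\prod_{b=1}^qF'(\mathrm{id}_{Y_b},h_b,j_b).$$

The inner expectation in Eq. (10) is then $W_N(\Gamma)$. By Lemma 1, the hypothesis of Lemma 2 holds with $\gamma_f=\prod_bc_{Y_b}^2$. □

## V. UNIFORM MODELS FROM QUANTUM NETWORKS

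Define a network experiment $\mathsf N_N$ with parties $1,\dots,N$. Each pair shares one source, which emits a copy of $\omega_X$ in each direction for every type occurring in $\mathcal F$. A setting of party $a$ consists of an event $f\in\mathcal F$ and, for each slot, a partner other than $a$, with all partners distinct. The party runs the station for $f$, using for each slot the appropriate system shared with that partner, and reports whether it succeeded.

A quantum explanation may use different states for different pairs, and a party's measurement may act on all of its systems. We remove both freedoms.

**Lemma 5.** *If $\mathsf N_N$ is quantum compatible for all large $N$, then $\mathcal F$ has a uniform model.*

*Proof.* Take a mixture of finite-dimensional quantum models that reproduces $\mathsf N_N$ within total variation distance $1/N$ for all settings. We work in one component of the mixture and average at the end. After purifying and restricting to supports, the source of $\{a,b\}$ emits a state $\psi_{ab}$ of the form used in Eq. (5), on a space $H_{ab}\otimes H_{ab}$.

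*Restricting a measurement to the named partners.* Let $B$ be the success operator of a party for some setting. Let $\tilde B$ be obtained by applying $\varphi$ to every system not shared with a named partner. Then $0\le\tilde B\le1$.

Given $\Gamma$, form $\Gamma^\circ$ by inserting an identity vertex at every slot. Each edge of $\Gamma$ becomes a path of three edges. Attach a new leaf to each unused slot of $\Gamma^\circ$. The resulting graph $G$ is simple; let it have $m$ vertices.

An injective placement $p:V(G)\to[N]$ assigns a setting to party $p(v)$ for each non-leaf $v$, with the neighbours of $v$ as partners. Let $z(p)$ be the model's probability that these parties all succeed, the other outcomes being ignored. Averaged over the mixture, $z(p)$ is within $1/N$ of $Z(\Gamma^\circ)$. Let $\tilde z(p)$ be the same probability with every $B$ replaced by $\tilde B$.

Fix the placement of a non-leaf $v$ and of its neighbours. On each system of that party not shared with a named partner, split the operator space into $\mathbb C1$ and its orthogonal complement. This gives an orthogonal decomposition

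$$B=\sum_UB_U,\qquad \sum_U\|B_U\|_2^2\le1,$$

where $U$ ranges over sets of non-partners and $B_\emptyset=\tilde B\otimes1$.

Systems shared with unplaced parties are measured at only one end. In computing $z(p)$, we may therefore replace $B$ by the sum $B'$ of those $B_U$ for which $U\subseteq p(V(G))$. If the rest of the placement is random, a fixed nonempty $U$ satisfies this with probability at most $m/(N-m)$. Thus $\mathbb E\|B'-B_\emptyset\|_2^2\le m/(N-m)$. Replacing the operators one at a time and using Eq. (6), we obtain

$$\mathbb E_{p\text{ injective}}\,|z(p)-\tilde z(p)|\le m\sqrt{m/(N-m)}. \tag{11}$$

Extend $\tilde z$ to arbitrary placements by putting an independent copy of $\psi_{p(v)p(w)}$ on each edge $vw$. Here $H_{aa}=\mathbb C$, and $\tilde B=0$ for an inadmissible setting. We still have $0\le\tilde z\le1$, and a uniformly random placement is injective with probability at least $1-m^2/N$. Consequently,

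$$\mathbb E_{\text{mixture}}\ \mathbb E_{p\in[N]^{V(G)}}\ \tilde z(p)\longrightarrow Z(\Gamma^\circ). \tag{12}$$

*Making the sources identical.* Let $K_N$ be the matrix algebra of $\bigoplus_{(a,b)\in[N]^2}H_{ab}$, with the state

$$\psi=\frac1N\bigoplus_{a,b}\psi_{ab}.$$

Both ends of this source can read the uniformly random label $(a,b)$. We interpret $a$ as the party at the tail of an edge and $b$ as the party at its head.

Define $E_{f,N}$ as the success operator of the following procedure.

1. At each slot $i$, read the label. It names a near party $r_i$ and a far party $r_i'$.
2. Draw $a\in[N]$ uniformly, and prepare a copy of $\psi_{ar_i}$ for each slot.
3. Test the operator $\tilde B$ of party $a$ for the event $f$ with partners $(r_i)_i$.
4. For each $i$, test the operator $\tilde B$ of party $r_i$ for the identity event between $a$ and $r_i'$, with the type and direction of slot $i$.

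The procedure succeeds if all tests do. When these operators are wired according to $\Gamma$, every vertex of $G$ receives an independent uniform label, so $W_N(\Gamma)=\mathbb E_p\,\tilde z(p)$. By Eq. (12) and Lemma 1, Lemma 2 applies with

$$\gamma_f=\prod_{\text{inputs}}c_X\prod_{\text{outputs}}c_Y^2.\qquad\square$$

## VI. RECOVERING THE ALGEBRAS

Fix a uniform model, with $\|E_{f,N}\|\le C$, and a nonprincipal ultrafilter. All limits in $N$ are now taken along this ultrafilter.

Let $M$ be the C\*-algebra of bounded sequences $x_N\in K_N$, modulo those with $\|x_N\|\to0$. Let $H$ be the Hilbert space defined in the same way from $\|\cdot\|_2$. There is a natural contraction $j:M\to H$. A bounded sequence of operators on the $K_N$ induces an operator on $M$, whose norm is the limit of their norms, and likewise for $H$.

Fix a type $X$, and put $D=\dim V_X$ and $T_N=[E_{\mathrm{id}_X,N}]$. By Eqs. (4) and (8),

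$$\operatorname{Tr}T_N^k\to D,\qquad \varphi(T_N^k1)\to1\qquad(k\ge1). \tag{13}$$

The trace here is that of a linear operator on $K_N$. By Eq. (7), the $T_N$ induce a bounded map $S:H\to M$. They act on $M$ as the CP map $T=Sj$, and on $H$ as $T_H=jS$.

**Lemma 6.** *The powers $T^L$ converge in norm to a CP idempotent $P$ of rank $D$.*

*Proof.* Each $T_N$ has Hilbert–Schmidt norm at most $C$. So does $T_H$, since a finite orthonormal family in $H$ is represented by asymptotically orthonormal families.

Truncate $T_N$ to its $r$ largest singular values, obtaining $T_N'$. The remainder has operator norm at most $C/\sqrt r$. For $k\ge3$, telescoping gives

$$|\operatorname{Tr}T_N^k-\operatorname{Tr}(T_N')^k|\le kC^k/\sqrt r,$$

because each term has one remainder factor and at least two other Hilbert–Schmidt factors. The same estimate holds for the induced operators on $H$. The trace of $(T_N')^k$ is a polynomial in $r$ singular values and the inner products of the singular vectors, so it passes to the limit. Letting $r\to\infty$ gives $\operatorname{Tr}T_H^k=D$ for all $k\ge3$.

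Let $\lambda_i$ be the nonzero eigenvalues of $T_H$, with algebraic multiplicity. They are square summable. Lidskii's theorem, that the trace of a trace-class operator is the sum of its eigenvalues [23], gives $\sum_i\lambda_i^k=D$ for $k\ge3$. For small $z$, therefore,

$$\sum_i\frac{\lambda_i^3}{1-z\lambda_i}=\frac D{1-z}.$$

Both sides are meromorphic in the plane. Comparing poles shows that the only nonzero eigenvalue is $1$, with multiplicity $D$.

The operators $Sj$ and $jS$ have the same nonzero spectrum, with the same algebraic multiplicities, and $T^2=ST_Hj$ is compact. Hence the spectral projection $P$ of $T$ at $1$ has rank $D$, and $T(1-P)$ has spectral radius zero.

It remains to exclude Jordan blocks at $1$. A CP map attains its norm at the unit, so Eqs. (7) and (13) give

$$\|T^{L+1}\|=\lim_N\|T_N(T_N^L1)\|\le C\lim_N\varphi(T_N^L1)=C.$$

Thus $T$ is the identity on the range of $P$, and $T^L\to P$. As a limit of CP maps, $P$ is CP. □

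The following consequence of the Choi–Effros theorem is proved in Appendix B.

**Lemma 7.** *There are a C\*-algebra $A_X$ of dimension $D$ and bounded sequences of CP maps $\iota_N:A_X\to K_N$ and $\pi_N:K_N\to A_X$ such that the maps $\iota_N\pi_N$ induce $P$ on $M$. If the uniform model is commutative, so is $A_X$.*

We apply this lemma to every type occurring in $\mathcal F$.

**Lemma 8.** *There are CP maps $\hat f$, for $f\in\mathcal F$, between the corresponding tensor products of the $A_X$, which assign the value $W(\Gamma)$ to every closed acyclic diagram $\Gamma$.*

*Proof.* Using the maps of the appropriate type at each slot, put

$$\hat f=\lim_N\Big(\bigotimes_{\text{outputs}}\pi_NT_N\Big)\,[E_{f,N}]\,\Big(\bigotimes_{\text{inputs}}T_N\iota_N\Big). \tag{14}$$

This is a bounded sequence of CP maps between fixed finite-dimensional algebras. Its limit therefore exists and is CP.

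The value of $\Gamma$ under the $\hat f$ is the limit of the contractions of the $[E_{f,N}]$ with $J_N=T_N\iota_N\pi_NT_N$ inserted on every edge. If we insert $T_N^{L+2}$ instead, the limit is $W(\Gamma)$, by Eq. (8) applied to $\Gamma$ with $L+2$ identity vertices on each edge. By Eq. (7),

$$\lim_N\|J_N-T_N^{L+2}\|_{2\to2}\le C^2\|P-T^L\|.$$

The norms $\|J_N\|_{2\to2}$ are bounded. By Eq. (6), the difference between the two limits therefore tends to zero as $L\to\infty$. □

*Proof that (a) implies (b) in Theorems 1 and 2.* For each type $X$, fix a basis of states $s_1,\dots,s_D$ and a basis of effects $a_1,\dots,a_D$. Start with any finite set of events. For each type occurring in it, add $\mathrm{id}_X$, $u_X$, the $s_i$, and all events of the devices containing the $a_i$. Call the result $\mathcal F$. Lemma 4 or Lemma 5 provides a uniform model, and Lemma 8 provides the maps $\hat f$.

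The matrix $\hat a_i(\hat s_k)=a_i(s_k)$ is invertible, and $(A_X)_{\mathrm{sa}}$ has real dimension $D$. Hence the $\hat s_k$ form a basis of $(A_X)_{\mathrm{sa}}$, and the $\hat a_i$ form a basis of its dual. Define $R_Xs_k=\hat s_k$, so that $\hat a_i=a_iR_X^{-1}$. Closing an event with products of basis states and basis effects, and applying Lemma 8, gives

$$\hat f=\Big(\bigotimes R_Y\Big)\,f\,\Big(\bigotimes R_X^{-1}\Big)\qquad(f\in\mathcal F). \tag{15}$$

By Eqs. (1) and (15), $\hat u_X\ge\hat a_i\ge0$ for every $i$. A positive element annihilated by $\hat u_X$ is therefore zero. Thus $\hat u_X=\operatorname{Tr}(g\,\cdot)$ for some positive invertible $g\in A_X$. Composing $R_X$ with $x\mapsto g^{1/2}xg^{1/2}$ turns $u_X$ into the trace and keeps every event of $\mathcal F$ CP.

It remains to treat all events at once. There are finitely many C\*-algebras of dimension $D$, up to isomorphism. For each, consider the isomorphisms $R_X$ that send $u_X$ to the trace, make every $s_k$ positive, and put every $a_i$ between $0$ and the trace. These conditions bound both $R_X$ and $R_X^{-1}$, so they define a compact set. Complete positivity of an event is a closed condition on the product of these sets over all types. We have shown that any finitely many of these conditions can be met, so by Tychonoff's theorem they can all be met. In the case of Theorem 1, only commutative algebras are used. □

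*Proof of the remaining implications.* A quantum representation turns every network experiment into a quantum experiment on the same network, which completes Theorem 2.

In Theorem 1, (b) implies (c) by taking $\delta_X$ to copy the classical value. Assume (c) and consider a Bell experiment. Broadcast each party's systems once for each of its settings, and apply every setting's device to its own copy. This gives a nonnegative joint distribution of the outcomes of all settings. By Eq. (1) and the defining property of $\delta_X$, its marginals are the observed distributions. Such a joint distribution is a local hidden variable [24], so (a) holds. □

## VII. APPLICATIONS AND LIMITATIONS

**Example 2: Complex quantum state spaces from network inequalities.**

Suppose that a theory satisfies the hypotheses and condition (a) of Theorem 2. Suppose also that a system, possibly composite, has **unrestricted effects**: its effects generate the full dual cone of its states. In a quantum representation, both states and effects lie in the positive cone of a C\*-algebra. That cone is self-dual, so it equals the closed cone generated by the states.

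The system therefore has exactly the state space of a direct sum of complex matrix algebras. If this state space is a polytope, it is a simplex. If it is a Euclidean ball of positive dimension, that dimension is one or three.

**Example 3: Wigner negativity is equivalent to Bell nonlocality in the presence of stabilizer operations.**

Add any quantum instrument on qudits to the stabilizer theory of qudits of odd dimension. The resulting theory is locally tomographic and has teleportation. By [25, Theorem 1(a)], Gross's discrete Wigner function is the only nonnegative, diagram-preserving quasiprobability representation of the stabilizer theory. Theorem 1 now shows that the enlarged theory violates a two-party Bell inequality if and only if some added event has a negative Wigner entry.

In particular, enough copies of any Wigner-negative state, however slightly negative, give a Bell violation using stabilizer operations alone. This is a Bell counterpart of the contextuality criterion of [26].

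**Example 4: The violations survive arbitrary loss.**

Suppose that every station is independently forced to report failure with probability $1-\eta$, where $\eta>0$. Lemma 1 acquires one factor $\eta$ per vertex, which changes only the constants $\gamma_f$. Hence, if a theory with teleportation has no classical representation, the lossy version of some $\mathsf B_N$ violates a Bell inequality. If it has no quantum representation, the lossy version of some $\mathsf N_N$ violates a network Tsirelson inequality. No runs are discarded, although $N$ may depend on $\eta$.

**Example 5: Teleportation cannot be omitted.**

Take a system with a square state space and unrestricted effects, and allow only the circuits generated by single-system preparations and measurements. Every source is separable, so every network experiment has a classical explanation. There is no quantum representation, by the self-duality argument of Example 2.

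**Example 6: Ordinary Tsirelson inequalities are insufficient.**

We construct a theory with teleportation whose Bell experiments, with any number of parties, are all quantum compatible, but which has no quantum representation.

There are two types $X$ and $\bar X$. Each has the space $\mathbb R^3$, with basis $v_0,v_1,v_2$ and dual basis $v^0=u,v^1,v^2$. Put $t=9/10$ and $c=1/30$, and define

$$\omega=v_0\otimes v_0+t\sum_{x=1,2}v_x\otimes v_x,\qquad e=c\Big(v^0\otimes v^0+t^{-1}\sum_{x=1,2}v^x\otimes v^x\Big). \tag{16}$$

The generating devices are the preparation $\omega$ on $\bar XX$, the test $\{e,\ u\otimes u-e\}$ on $X\bar X$, and the two measurements $\{(v^0\pm v^x)/2\}$ on either type. Eq. (2) holds for both types, and the states and effects span.

By linearity, all circuit values are determined by those of paths and rings in which every test has outcome $e$. A path with $k$ tests and end effects $a,b$ has value $c^k(a\otimes b)(\omega)$. A ring with $k$ tests has value $3c^k$.

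These values have the following realization. Each source sends the same random label to both ends. The label is one of three special symbols, each with probability $1/30$, or a pair $(\lambda_1,\lambda_2)\in\{\pm1\}^2$, each with probability $9/40$. The source also sends a Majorana operator $\bar\xi$ to the $\bar X$ end and another, $\xi$, to the $X$ end, in the state with $i\bar\xi\xi=1$. Majorana operators are self-adjoint unitaries that anticommute pairwise.

Measurement $x$ returns $\lambda_x$, or a fair coin if the label is special. The test fails if its two labels differ, and succeeds if they are equal and special. If they are equal and not special, it measures $i\xi\bar\xi'$ on its two systems. It then succeeds with probability $8/27$ if the result is $+1$, and fails otherwise.

Along a path, the parity results are independent fair signs, since every nonempty product of them anticommutes with some source parity. The probability that all $k$ tests succeed is therefore

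$$3\Big(\frac1{30}\Big)^{k+1}+4\Big(\frac9{40}\Big)^{k+1}\Big(\frac4{27}\Big)^k=c^k\Big(\frac1{10}+\frac9{10}\Big).$$

Given success, end measurements $x$ and $y$ have uniform marginals and correlation $t\delta_{xy}$, as required. Around a ring,

$$\prod_{j=1}^k(i\xi_j\bar\xi_{j+1})=-\prod_{j=1}^k(i\bar\xi_j\xi_j),\qquad \bar\xi_{k+1}=\bar\xi_1,$$

so the results cannot all be $+1$. Only special labels contribute, giving $3c^k$. The realization thus reproduces every circuit, and in particular all circuit values are nonnegative.

In a Bell experiment, each party's measurement operators are even in its own Majorana operators. Different parties therefore generate commuting finite-dimensional algebras. The state defines a state on their tensor product, so the statistics are quantum compatible.

A quantum representation would require $A_X=\mathbb C^3$. The normalized conditional states $(\pm t,0)$ and $(0,\pm t)$ would then lie in a triangle. Positivity of the four effects would put this triangle inside $[-1,1]^2$, so its area would be at most $2$. But a triangle containing a parallelogram has at least twice its area, which here is $4t^2=3.24$. Hence no quantum representation exists.

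By Theorem 2, this theory violates a network Tsirelson inequality. This agrees with the separation of fermions from qubits found in [19] for networks with hidden wiring.

## VIII. CONCLUSIONS

Among finite-dimensional, locally tomographic theories with exact probabilistic teleportation, causal compatibility inequalities decide whether a theory is a subtheory of classical or of quantum theory. In the classical case this makes precise the explanation of Bell violations suggested in [3]: such a theory violates a Bell inequality exactly when broadcasting cannot be added to it. In the quantum case, the inequalities of general networks force complex matrix algebras and complete positivity, while those of Bell scenarios do not.

The proof uses compactness, and it gives no bound on the size of the experiment that exposes a given theory. Explicit inequalities would be valuable, particularly for Example 3. We also do not know how far exact teleportation can be weakened. Finally, local tomography is what identifies the value of a ring with the dimension of a state space. Finding the right statement without it would bring real and fermionic quantum theory within reach of the same method.

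## Appendix A: Removing the dependence on the other calls

*Proof of Lemma 3.* Assume $n\ge2$, put $t=\lfloor n^{1/5}\rfloor$, and use natural logarithms. Let $Y_s$ denote the first $s$ pairs, and set

$$h_s=H(o_{s+1}\mid q_{s+1},Y_s).$$

By exchangeability, $h_s$ is nonincreasing, and it lies in $[0,\log2]$. Hence some $r\in\{0,t,2t,\dots,t^3-t\}$ satisfies $h_r-h_{r+t}\le t^{-2}$.

Independence of the $q_i$ and exchangeability give

$$(n-s)\,I(q_{s+1}:Y_s)\le I(q_{s+1},\dots,q_n:Y_s)\le H(o_1,\dots,o_s)\le s.$$

Define $F(q)=\Pr[o_{r+1}=1\mid Y_r,\ q_{r+1}=q]$, taking the value $0$ where this is undefined. It is random through $Y_r$.

Let $\mu$ be the law of $Y_{r+t}$. Let $\nu$ be the law obtained by drawing $Y_r$ and then $t$ conditionally independent pairs, in each of which $q$ has its original distribution and $o=1$ with probability $F(q)$. The chain rule and exchangeability give

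$$D_{\mathrm{KL}}(\mu\|\nu)=\sum_{s=r}^{r+t-1}\big(I(q_{s+1}:Y_s)+h_r-h_s\big)\le\frac{t^4}{n-t^3}+\frac1t.$$

Under both laws, $q_{r+1},\dots,q_{r+k}$ have the same product distribution. The left side of Eq. (9) is therefore at most $\|\mu-\nu\|_1$. By Pinsker's inequality this is at most $\sqrt{2D_{\mathrm{KL}}(\mu\|\nu)}$, and the bound above tends to zero. □

## Appendix B: Splitting a completely positive idempotent

We use the Choi–Effros theorem [18] in the following form. If $Q$ is a unital CP idempotent on a unital C\*-algebra, then its range is a C\*-algebra under the product $x\circ y=Q(xy)$, with the inherited involution, norm and matrix order.

*Proof of Lemma 7.* We first split $P$, which need not be unital. Extend it normally to the von Neumann algebra $M^{**}$. Its finite-dimensional range is unchanged. Let $h=P(1)$, let $s$ be the support projection of $h$, and define

$$\theta(x)=h^{1/2}xh^{1/2}\qquad(x\in sM^{**}s).$$

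The map $\theta$ is injective, and it preserves and reflects positivity at every matrix level. Its image contains every $y$ with $0\le y\le h$, and hence contains the range of $P$.

Therefore $Q=\theta^{-1}P\theta$ is a CP idempotent of rank $D$ on $sM^{**}s$. It is unital because $P(h)=h$. Let $A_X$ be its range with the Choi–Effros product. This algebra is commutative if $M$ is. The maps $\iota=\theta|_{A_X}:A_X\to M$ and $\pi=\theta^{-1}P:M\to A_X$ are CP and satisfy $\iota\pi=P$.

We now lift these maps, treating each matrix block $M_d$ of $A_X$ separately. A CP map $M_d\to M$ corresponds to a positive Choi matrix in $M_d(M)$. Positive elements of a quotient C\*-algebra have positive lifts, so we obtain the maps $\iota_N$.

For $\pi$, observe that $PT=P$ gives $\pi=(\pi S)j$. Each coordinate of $\pi S$ is a bounded functional on $H$, and is thus the inner product with a vector of $H$. Choosing bounded representatives of these vectors shows that $\pi$ is induced by a bounded sequence of linear maps $K_N\to A_X$.

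A linear map $\Lambda:K\to M_d$ is CP if and only if the functional $[x_{ab}]\mapsto\sum_{a,b}\Lambda(x_{ab})_{ab}$ on $M_d(K)$ is positive [27]. Let $\chi_N$ be the functionals of our sequence. Their limit $\chi$ is positive on $M_d(M)$, so we may replace each $\chi_N$ by its Hermitian part.

Write its Jordan decomposition as $\chi_N^+-\chi_N^-$, and let $p_N$ be the support projection of $\chi_N^-$. Then

$$\lim_N\|\chi_N^-\|=-\lim_N\chi_N(p_N)=-\chi\big((p_N)_N\big)\le0.$$

Hence the $\chi_N^+$ have the same limit $\chi$. The corresponding CP maps are the required $\pi_N$. □
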